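# Provable Limits of Contextual Redaction for Confidential Language Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Training text is often screened by a detector that reads each token in context. Zhao, Li and Wang (2022) state that redaction with miss rate $\gamma$ reduces the confidentiality loss of a differentially private learner by a factor $\gamma$, whatever the false positives. We show that this fails for contextual detectors, and we determine what is possible for single-token secrets in the worst case over detectors that flag at most $k$ tokens per sentence. For long sentences over a much larger vocabulary, the best factor attainable by preprocessing that alters a vanishing fraction of uniformly random text is $1-(1-\gamma)/k$. Masking one random flagged token attains it. For the same hard detector and uniformly random text, *every* training algorithm leaks on average at least $1-1/\sqrt{k}-o(1)$ times as much about a flagged token as about an arbitrary one. This constant is optimal for squared Hellinger distance. For detectors with a bounded context window, masking random blocks brings the factor back close to $\gamma$.

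## 1 Introduction

Language models can reproduce sensitive strings from their training data (Carlini et al., 2021). Differentially private (DP) training limits this risk (Abadi et al., 2016), but it protects all text equally, although few tokens are secret. It is therefore natural to locate the secrets with a screening policy and give them extra protection.

Confidentially Redacted Training (CRT; Zhao et al., 2022) masks the flagged tokens and then applies an $(\epsilon,\delta)$-DP learner. For a policy with miss rate $\gamma$, their Proposition 6 and Theorem 8 give the Bayesian confidentiality parameters
$$
\big(\ln(1+\Gamma(e^\epsilon-1)),\ \Gamma\delta\big)\tag{1}
$$
with $\Gamma=\gamma$. The argument assumes that masking a secret leaves the policy's other decisions unchanged. A contextual policy, such as the named entity recognizer in their experiments, need not have this property. Table 1 shows the difficulty.

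| Input | Flagged | After redaction |
|---|---|---|
| Call Priya Monday | Priya | Call `<MASK>` Monday |
| Call Jordan Monday | Jordan, Monday | Call `<MASK>` `<MASK>` |

*Table 1: A hypothetical tagger finds the secret name both times. Its false positive reveals which name was present.*

One could hope to repair this with better redaction or a different learner. We show how far any repair can go. There are four contributions, all for single-token secrets.

1. **Optimal amplification.** For policies with at most $k$ flags per sentence, the best worst-case factor in (1) is $\Gamma=1-(1-\gamma)/k$. This holds asymptotically for long sentences, large vocabularies and preprocessing that alters a vanishing fraction of uniformly random text. With one true secret among $k$ flags, the factor is one minus precision times recall.
2. **A lower bound for every algorithm.** Over a large vocabulary, there is a $k$-flag policy for which the average leakage of flagged tokens is always at least about $1-1/\sqrt k$ times that of all tokens. Averages are over uniform sentences, and the constant is sharp for squared Hellinger distance.
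3. **Every vocabulary.** A version of the second result, with a weaker constant and large $k$, holds for every vocabulary size and sentence length.
4. **Local policies.** If the policy reads $w$ tokens on each side, masking $O(w/\alpha)$ tokens per flag gives the factor $\gamma+\alpha$. For small $\alpha$ and long sentences, this order is necessary in the worst case.

The second and third results show that sparsity alone does not make secrets cheaper to protect than the text around them.

## 2 Background & Related Work

Shi et al. (2021) introduced selective DP, which protects the tokens named by a policy. Zhao et al. (2022) defined confidentiality relative to a masked dataset and proposed amplification by redaction. Shi et al. (2022) also use contextual detectors, with an amplification calculation based on the miss rate that they describe as an empirical estimate. Brown et al. (2022) argue qualitatively that the contextual nature of secrets limits sanitization. We know of no earlier quantitative limit on amplification by contextual redaction.

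It is well known that a decision to withhold data can itself leak. This motivates simulatable auditing (Kenthapadi et al., 2005), protection against exclusion attacks (Doudalis et al., 2017), and recent work on deletion patterns in databases (arXiv:2612.46011). Debenedetti et al. (2023) show that preprocessing across records can break DP. In our setting each sentence is processed separately, so the DP guarantee survives and only its amplification is at stake.

We use several existing ideas. The connection between amplification and total variation is due to Balle et al. (2018). Haney et al. (2015) transfer privacy guarantees along short paths in a policy graph, as we do in Proposition 5 and Theorem 9. Sparse hypercube subgraphs with short detours go back to Peleg and Ullman (1989). Theorem 6 combines expander mixing (Alon and Chung, 1988) with the negative-type inequality (Schoenberg, 1938). Theorem 8 applies the halving argument for graph sparsification that follows from Marcus et al. (2015), described by Srivastava (2013). Shifted blocks are a standard device (Hochbaum and Maass, 1985).

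## 3 Contextual Redaction: Methods and Theory

### 3.1 Formally defining amplification and leakage

A sentence is a string $s\in\mathcal V^L$ over a vocabulary of size $q\ge2$. Write $s^{(i)}$ for $s$ with position $i$ masked. A *slot* $h$ is a sentence with exactly one position masked, and $h[x]$ is the result of filling it with $x$.

We vary one sentence of a dataset and hold the others fixed. We write $\mathcal A(s)$ for the resulting output distribution of an algorithm $\mathcal A$. Differential privacy refers to replacing one sentence.

A policy $\pi$ assigns to each sentence a set $\pi(s)\subseteq[L]$ of flagged positions. It is *$k$-sparse* if $|\pi(s)|\le k$ for all $s\in\mathcal V^L$. For a slot $h$ masked at $i$, the *miss rate* of a prior $\mu$ on $\mathcal V$ is $\Pr_{x\sim\mu}[i\notin\pi(h[x])]$.

**Definition 1** (Confidentiality; Zhao et al., 2022). Token $i$ of $s$ is $(\epsilon,\delta)$-confidential if, for all events $S$ and all choices of the other sentences,
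$$
\Pr[\mathcal A(s)\in S]\le e^\epsilon\Pr[\mathcal A(s^{(i)})\in S]+\delta .
$$
The guarantee is *two-sided* if the reverse inequality also holds. Bayesian confidentiality for $(h,\mu)$ compares $\mathcal A(h[x])$, where $x\sim\mu$, with $\mathcal A(h)$ in the same way.

The learner sees the policy but not the true secrets. If $\pi$ always flags $k$ tokens, then for each $r\le k$ it may be that only the $r$-th flagged token is secret. In all $k$ cases, $\pi$ has recall $1$ and precision $1/k$. A guarantee based on recall must therefore cover every flagged token.

A *preprocessor* $R$ is any randomized map from sentences and slots to length-$L$ strings of tokens and masks. It may depend arbitrarily on $\pi$, and it is applied independently to each sentence. This includes masking, substituting surrogates and rewriting. Its *distortion* $m$ is the expected fraction of positions that it changes in a uniformly random sentence.

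**Definition 2** (Amplification). Let $\Gamma\in[0,1]$. We say that $R$ *amplifies $(\epsilon,\delta)$ by $\Gamma$ at miss rate $\gamma$* if, for every $(\epsilon,\delta)$-DP learner $\mathcal A$, the composition $\mathcal A\circ R$ has Bayesian confidentiality (1) for every slot and every prior with miss rate at most $\gamma$. If this holds for all $(\epsilon,\delta)$, we say that $R$ *has factor $\Gamma$* at miss rate $\gamma$.

Other algorithms need not preprocess at all. For them we ask how much better the flagged tokens are protected than the rest. Let $d$ be either total variation distance, $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$, or squared Hellinger distance, $\mathrm H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 3** (Leakage). For a policy that always flags exactly $k$ tokens, let
$$
\mathrm{Leak}_\pi=\mathbb E_s\mathbb E_{i\in\pi(s)}\,d\big(\mathcal A(s),\mathcal A(s^{(i)})\big),\qquad
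\mathrm{Leak}_{\rm all}=\mathbb E_s\mathbb E_{i\in[L]}\,d\big(\mathcal A(s),\mathcal A(s^{(i)})\big).
$$
All these averages are uniform.

If the flagged tokens are $(\epsilon,\delta)$-confidential, then $\mathrm{Leak}_\pi\le\epsilon+\delta$ for $d=\mathrm{TV}$.

### 3.2 Two randomized redaction methods

**OneMask.** If the input already contains a mask, or has no flags, return it unchanged. Otherwise mask one uniformly random flagged token.

**BlockMask.** Cut the positions into blocks of length $B$, using a uniformly random offset. Mask every block that contains a flag or a mask.

BlockMask is intended for policies of *radius $w$*, whose decision at position $j$ depends only on the entries at positions $j-w,\dots,j+w$. Such a policy extends to slots by reading the mask as a fixed token.

### 3.3 Theoretical analysis

All proofs are in the appendix. We begin by reducing amplification to a property of the preprocessor.

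**Proposition 4** (Amplification and overlap). For a slot $h$ and prior $\mu$, let $P$ be the law of $R(h[x])$ with $x\sim\mu$, and let $Q$ be the law of $R(h)$.

1. If $\mathrm{TV}(P,Q)\le\Gamma$, then (1) holds for $(h,\mu)$ and every $(\epsilon,\delta)$-DP learner.
2. If (1) holds for $(h,\mu)$ and every $(\epsilon,\delta)$-DP learner, for one pair $(\epsilon,\delta)\ne(0,0)$, then $\sum_y\min\{P(y),e^\epsilon Q(y)\}\ge1-\Gamma$.

Taking $\epsilon=0$ in part 2 shows that having factor $\Gamma$ is equivalent to $\mathrm{TV}(P,Q)\le\Gamma$ for all the relevant $(h,\mu)$.

For ordinary redaction, this distance is the probability that $h[x]$ and $h$ are redacted differently. It equals the miss rate when the policy ignores context, so the formula of Zhao et al. is correct in that case. With context, two flags suffice to put it out of reach of every useful algorithm.

**Proposition 5** (Two flags protect every token). Let $L\ge2$, $q\ge L-1$ and $\mathcal V=\{0,\dots,q-1\}$. Set
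$$
\pi(s)=\{1,\ 2+(s_1\bmod (L-1))\}.
$$
If all flagged tokens are two-sided $(\epsilon,\delta)$-confidential, then $\mathcal A$ is $(6\epsilon,6e^{5\epsilon}\delta)$-DP under replacement of any one token of a mask-free dataset.

With perfect recall, the stated guarantee for CRT is $(0,0)$, which is automatically two-sided. For this policy, any algorithm with that guarantee has the same output distribution on all mask-free datasets of a given size.

The next theorem gives the sharp average-case form of this obstruction.

**Theorem 6** (Every algorithm). Let $2\le k\le L$ and $0<\eta\le1$, and suppose that
$$
q>360\,(L/k)^2\eta^{-2}\ln(2qL^2).\tag{2}
$$
There is a policy $\pi^*$ that always flags exactly $k$ tokens such that, for every algorithm, every choice of the other sentences, and $d\in\{\mathrm{TV},\mathrm H^2\}$,
$$
\mathrm{Leak}_{\pi^*}\ \ge\ \Big(1-\sqrt{1/k+\eta}\Big)\,\mathrm{Leak}_{\rm all}.
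$$
Conversely, for every policy with exactly $k$ flags and $d=\mathrm H^2$, publishing the output of OneMask gives $\mathrm{Leak}_\pi=1-1/\sqrt k$ and $\mathrm{Leak}_{\rm all}=1-\sqrt k/L$.

The policy $\pi^*$ chooses its flags from a checksum of the sentence. Its flags then behave like a random sample of positions, even against an algorithm designed with full knowledge of $\pi^*$. The bound has no additive error, so it remains meaningful when the leakage is tiny. The proof applies to any map into a Hilbert space, including the clipped gradient in a step of DP-SGD.

**Theorem 7** (Optimal amplification). Let $0\le\gamma<1$, and let $\pi^*$ be the policy constructed for Theorem 6.

1. For every $k$-sparse policy, OneMask changes at most one token per sentence and has factor $1-(1-\gamma)/k$ at miss rate $\gamma$.
2. For $\pi^*$, suppose a preprocessor with distortion $m$ amplifies some $(\epsilon,\delta)\ne(0,0)$ by $\Gamma$ at miss rate $\gamma$. Then
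$$
\Gamma\ \ge\ 1-\frac{1-\gamma}{k}-4\sqrt{e^\epsilon m}-\frac{e^\epsilon L}{q}.
$$
3. For $\pi^*$, if $1/k+\eta<1$, every preprocessor with factor $\Gamma$ at miss rate $0$ satisfies
$$
1-m\ \le\ \frac{\Gamma}{1-\sqrt{1/k+\eta}}+\frac1q .
$$

Parts 1 and 2 match when $k$ and $\epsilon$ are fixed, $L\to\infty$, $m\to0$ and (2) holds. For $\epsilon=1$ and $\gamma=0.1$, formula (1) with $\Gamma=\gamma$ gives a confidentiality parameter of $0.16$. In this limit the best possible value is about $0.67$ with two flags and $0.88$ with five.

The reason for part 2 is that a slot does not determine where the other flags were. A lightly edited output can therefore be plausible for only about one of the $k$ slots obtained by masking a flagged token.

Part 3 covers heavy editing. Ignoring the policy and masking each token independently with probability $1-\Gamma$ gives factor $\Gamma$ and retains a fraction $\Gamma$ of the text. For large $k$ and small $\eta$, using $\pi^*$ retains hardly any more.

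The underlying obstruction does not require a large vocabulary.

**Theorem 8** (Every vocabulary). For all $q\ge2$, $L\ge1$ and $k>10^4$, there is a $k$-sparse policy with the following property. If $\mathrm{TV}(\mathcal A(s),\mathcal A(s^{(i)}))\le\tau$ for every flagged token, then
$$
\mathbb E\,\mathrm{TV}\big(\mathcal A(s),\mathcal A(s')\big)\le\frac{2\tau}{1-100/\sqrt k},
$$
where $(s,s')$ is a uniformly random pair of sentences that differ in one position.

For comparison, flagging all $L$ tokens gives the bound $2\tau$ by the triangle inequality.

Finally, locality restores strong amplification, at a cost in extra masks.

**Theorem 9** (Local policies). Let $w\ge1$ and $L\ge2$.

1. For every policy of radius $w$ and every integer $B\ge2w$, BlockMask has factor $\gamma+2w(1-\gamma)/B$ at miss rate $\gamma$. It changes at most $B|\pi(s)|$ tokens of a sentence $s$.
2. There are a policy of radius $w$ with $q=2w+2$, and a distribution on sentences with two flags each, with the following property. Every preprocessor with factor $\Gamma\in(0,1/24]$ at miss rate $0$ changes at least $\frac14\min\{L-1,\ w/(48\Gamma)\}$ tokens in expectation.

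Thus, with perfect recall and two flags, factor $\Gamma\le1/24$ costs $\Theta(\min\{L,w/\Gamma\})$ altered tokens in the worst case.

## 4 Conclusion

Recall and sparsity do not suffice for strong amplification by redaction. In the asymptotic regime studied here, $k$ contextual flags give the optimal worst-case amplification factor $1-(1-\gamma)/k$ and the optimal Hellinger leakage ratio $1-1/\sqrt k$. For total variation, Theorem 6 and OneMask place the optimal leakage ratio between $1-1/\sqrt k$ and $1-1/k$. We leave its exact value open.

## 5 Broader Impact

A confidentiality guarantee computed from recall alone can overstate the protection of a model trained on redacted text. Proposition 4 identifies what should be measured instead: how often a sentence and its masked version are redacted differently. Our hard policies are constructed, and we make no empirical claim about deployed taggers. OneMask leaves most flagged tokens visible, so it should only be used before a DP learner and never to release text.

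## A Appendix

### A.1 Construction of the hard policy

Identify $\mathcal V$ with $\mathbb Z_q$. Given a table $\Pi$ that assigns a $k$-subset of $[L]$ to each $t\in\mathbb Z_q$, define
$$
\pi^*(s)=\Pi(s_1+\dots+s_L).
$$
Put $\theta=\frac{k(k-1)}{L(L-1)}$ and $\lambda=\eta/6$. For $i\ne j$, let
$$
g_{ij}(t)=\theta^{-1}\mathbf 1[i,j\in\Pi(t)]-1,\qquad g_i(t)=\tfrac Lk\mathbf 1[i\in\Pi(t)]-1 .
$$
Call $g:\mathbb Z_q\to\mathbb R$ *balanced* if $|\mathbb E_t\,g(t)\chi(t)|\le\lambda$ for every character $\chi$, including the trivial one.

Choose the sets $\Pi(t)$ independently and uniformly. The real and imaginary parts of $g_{ij}(t)\chi(t)$ have mean zero. Their absolute values and variances are at most $1/\theta$. By Bernstein's inequality, the average over $t$ of either part exceeds $\lambda/\sqrt2$ in absolute value with probability at most $2e^{-q\theta\lambda^2/5}$.

A union bound over pairs, characters and the two parts gives failure probability at most $2qL^2e^{-q\theta\lambda^2/5}$. Since $\theta\ge k^2/(2L^2)$, condition (2) makes this less than $1$.

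Fix a table for which every $g_{ij}$ is balanced. Then $g_i=\frac1{L-1}\sum_{j\ne i}g_{ij}$ is balanced too. The trivial character gives
$$
\Pr_t[i,j\in\Pi(t)]\le2\theta,\qquad \Pr_t[i\in\Pi(t)]\le2k/L.\tag{3}
$$

**Lemma 10** (Mixing). Let $g$ be balanced, let $c\in\mathbb Z_q$, and let $u,v$ map $\mathbb Z_q$ into a real Hilbert space. For independent uniform $x,y$,
$$
\big|\mathbb E\,g(x+y+c)\|u(x)-v(y)\|^2\big|\le2\lambda\,\mathbb E\|u(x)-v(y)\|^2 .
$$

*Proof.* Translate both maps by the same vector so that $\mathbb Eu=0$. Then $\mathbb E\|u-v\|^2=\mathbb E\|u\|^2+\mathbb E\|v\|^2=:N$.

Expand the square on the left. The two squared norms contribute $(\mathbb Eg)N$, which is at most $\lambda N$ in absolute value. The operator $v\mapsto\mathbb E_y\,g(\cdot+y+c)v(y)$ sends each character to its conjugate times a scalar of modulus at most $\lambda$. Its norm is therefore at most $\lambda$. Applying it coordinatewise bounds the cross term by $2\lambda(\mathbb E\|u\|^2\,\mathbb E\|v\|^2)^{1/2}\le\lambda N$. ∎

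**Lemma 11** (Overlap). Let $R$ have distortion $m$, and write $R_z(y)=\Pr[R(z)=y]$. For every $K>0$,
$$
\mathbb E_s\mathbb E_{i\in\pi^*(s)}\sum_y\min\{R_s(y),KR_{s^{(i)}}(y)\}\le\frac1k+\sqrt{2Km}+\frac{KL}{kq}.
$$

*Proof.* Draw $s$ uniformly, $y\sim R(s)$, and an independent uniform $Z\in[0,1]$. Define
$$
J=\{i\in\pi^*(s):ZR_s(y)\le KR_{s^{(i)}}(y)\},\qquad U=\{j:y_j\ne s_j\}.
$$
Given $s$ and $i\in\pi^*(s)$, the probability of drawing a particular $y$ and having $i\in J$ is $\min\{R_s(y),KR_{s^{(i)}}(y)\}$. So the quantity to be bounded is $\mathbb E|J|/k$. Also $\mathbb E|U|=mL$.

Since $R(s^{(i)})$ is independent of $s_i$,
$$
\mathbb E|J\setminus U|\le K\sum_i\Pr[R(s^{(i)})_i=s_i]\le KL/q .
$$
Let $N=|J\cap U|$, and read $0/0$ as $0$. Counting ordered pairs in $J\cap U$ gives
$$
\mathbb E\frac{N(N-1)}{|U|}\le K\sum_{i\ne j}\mathbb E_s\sum_yR_{s^{(i)}}(y)\,\mathbf 1[i,j\in\pi^*(s)]\,\frac{\mathbf 1[j\in U]}{|U\setminus\{i\}|}.
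$$
In each summand, only $\mathbf 1[i,j\in\pi^*(s)]$ depends on $s_i$. By (3), its average over $s_i$ is at most $2\theta$. The last fraction sums to at most $1$ over $j\ne i$. Hence the right side is at most $2K\theta L\le2Kk^2/L$.

Using $(N-1)_+^2\le N(N-1)$ and the Cauchy–Schwarz inequality,
$$
\mathbb E(N-1)_+\le\sqrt{mL\cdot2Kk^2/L}=k\sqrt{2Km}.
$$
The lemma follows from $|J|\le1+(N-1)_++|J\setminus U|$. ∎

### A.2 Proofs of technical results

**Proof of Proposition 4.** For part 1, fix an output event. Let $f(y)$ be its probability when the learner receives $y$ together with the other preprocessed sentences, and let $a=\min_yf(y)$. DP gives $a\le f\le e^\epsilon a+\delta$. Therefore
$$
\mathbb E_Pf-\mathbb E_Qf\le\Gamma\big((e^\epsilon-1)a+\delta\big)\le\Gamma(e^\epsilon-1)\mathbb E_Qf+\Gamma\delta .
$$

For part 2, let $E=\{y:P(y)>e^\epsilon Q(y)\}$. Put $a=(1-\delta)/(1+e^\epsilon)$ and $b=(e^\epsilon-1)a+\delta>0$. Consider the learner that outputs $1$ with probability $a+b\mathbf 1[y\in E]$ and $0$ otherwise. It is $(\epsilon,\delta)$-DP because $a+b=1-a=e^\epsilon a+\delta$. By assumption,
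$$
a+bP(E)\le\big(1+\Gamma(e^\epsilon-1)\big)\big(a+bQ(E)\big)+\Gamma\delta\le a+\Gamma b+e^\epsilon bQ(E).
$$
Thus $\sum_y\min\{P(y),e^\epsilon Q(y)\}=1-P(E)+e^\epsilon Q(E)\ge1-\Gamma$. ∎

**Proof of Proposition 5.** A *move* changes one position that is flagged both before and after the change. The two sentences share a slot, so two confidentiality inequalities compare their outputs.

Changing position $1$ takes one move. To change a position $j\ge2$, set the first token to $j-2$, change token $j$, and restore the first token. These three moves give a chain of six inequalities. They combine to the parameters $\big(6\epsilon,\ \delta\sum_{l=0}^5e^{l\epsilon}\big)$. ∎

**Proof of Theorem 6.** Both choices of $d$ are squared Hilbert distances. To see this, let $p_z$ be the density of $\mathcal A(z)$ with respect to a common dominating measure, which exists because there are finitely many inputs. For $\mathrm H^2$, take $\phi(z)=\sqrt{p_z/2}$. For $\mathrm{TV}$, take $\phi(z)(y,u)=\mathbf 1[0<u<p_z(y)]/\sqrt2$, with Lebesgue measure in $u$. In both cases
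$$
d(\mathcal A(z),\mathcal A(z'))=\|\phi(z)-\phi(z')\|^2 .
$$

Write $b_i=\phi(s^{(i)})$ and $D_{ij}=\|b_i-b_j\|^2$. Define
$$
W_0=\frac1{L^2}\,\mathbb E\sum_{i,j\in[L]}D_{ij},\qquad
W_1=\frac1{kL}\,\mathbb E\sum_{i\in\pi^*(s)}\sum_{j\in[L]}D_{ij},\qquad
W_2=\frac1{k^2}\,\mathbb E\sum_{i,j\in\pi^*(s)}D_{ij}.
$$
Fix $i\ne j$ and all tokens outside these two positions. Then $b_i$ depends only on $s_j$, and $b_j$ depends only on $s_i$. The checksum is $s_i+s_j+c$ for a constant $c$. Applying Lemma 10 to $g_i$ and to $g_{ij}$, then averaging and summing, gives
$$
W_1\le(1+2\lambda)W_0,\qquad
W_2\ge(1-2\lambda)\frac{\theta L^2}{k^2}W_0\ge\Big(1-\frac1k-2\lambda\Big)W_0.\tag{4}
$$

Let $r=\sqrt{1/k+\eta}$. The claim is trivial if $r\ge1$, so assume $r<1$. For vectors $z_p$ and real weights $c_p$ that sum to zero,
$$
\sum_{p,p'}c_pc_{p'}\|z_p-z_{p'}\|^2=-2\Big\|\sum_pc_pz_p\Big\|^2\le0 .
$$
Apply this to the following weighted list:

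- $\phi(s)$, with weight $r$;
- each $b_i$ for $i\in\pi^*(s)$, with weight $-1/k$;
- each $b_j$ for $j\in[L]$, with weight $(1-r)/L$.

Averaging over $s$ and using (4),
$$
\begin{aligned}
2r\big(\mathrm{Leak}_{\pi^*}-(1-r)\mathrm{Leak}_{\rm all}\big)
&\ge W_2+(1-r)^2W_0-2(1-r)W_1\\
&\ge(r^2-1/k-6\lambda)W_0=0 .
\end{aligned}
$$

For the converse, OneMask sends $s^{(i)}$ to itself. It sends $s$ to $s^{(i)}$ with probability $1/k$ if $i$ is flagged, and never otherwise. The squared Hellinger distances are $1-1/\sqrt k$ and $1$, respectively. Averaging gives the stated values. ∎

**Proof of Theorem 7.** *Part 1.* Under OneMask, $Q$ is the point mass at $h$, and $P(h)\ge(1-\gamma)/k$. Apply Proposition 4(1).

*Part 2.* Draw $s$ uniformly, $i$ uniformly from $\pi^*(s)$, and an independent uniform token $x'$. Put $h=s^{(i)}$ and $s'=h[x']$. Let $\mu$ place mass $1-\gamma$ on $s_i$ and mass $\gamma$ on $x'$. Its miss rate is at most $\gamma$.

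For nonnegative numbers, $\min\{u+v,z\}\le\min\{u,z\}+\min\{v,z\}$. Together with Proposition 4(2), this gives
$$
1-\Gamma\le\sum_y\min\{(1-\gamma)R_s(y),e^\epsilon R_h(y)\}+\sum_y\min\{\gamma R_{s'}(y),e^\epsilon R_h(y)\}.
$$
By Lemma 11 with $K=e^\epsilon/(1-\gamma)$, the first sum has expectation at most
$$
\frac{1-\gamma}k+\sqrt{2e^\epsilon m}+\frac{e^\epsilon L}{kq}.
$$
Splitting according to whether $y_i=x'$, the second sum has expectation at most
$$
\Pr[R(s')_i\ne s'_i]+e^\epsilon\Pr[R(h)_i=x'].
$$
The last probability is at most $1/q$, since $x'$ is independent of $h$.

For the first probability, fix a position $l$. The checksum is uniform given the tokens outside $l$, so the event $i=l$ is independent of those tokens. By (3), it has probability at most $2/L$. It follows that $s'$ is uniform and independent of $i$, and that $\Pr[R(s')_i\ne s'_i]\le2m$.

Finally, $\sqrt{2e^\epsilon m}+2m\le4\sqrt{e^\epsilon m}$ and $L/k+1\le L$. These give the stated bound.

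*Part 3.* Regard $R$ itself as an algorithm and take $d=\mathrm{TV}$. Proposition 4, applied to point-mass priors, gives $\mathrm{Leak}_{\pi^*}\le\Gamma$. Testing the event $y_i=s_i$ gives $\mathrm{Leak}_{\rm all}\ge1-m-1/q$. Apply Theorem 6. ∎

**Proof of Theorem 8.** We use the two-part case of Corollary 1.5 of Marcus et al. (2015). It states that if $\sum_eu_eu_e^\top=I$ and $\|u_e\|^2\le\rho$ for all $e$, then the vectors can be partitioned into two sets $S$, each satisfying
$$
\Big\|\sum_{e\in S}u_eu_e^\top\Big\|\le(2^{-1/2}+\sqrt\rho)^2 .
$$
The two sums add up to $I$. For $\rho\le1$, either set therefore satisfies
$$
(1-5\sqrt\rho)I\preceq2\sum_{e\in S}u_eu_e^\top\preceq(1+5\sqrt\rho)I.\tag{5}
$$

Let $E_0$ be the edge set of the graph joining sentences that differ in one position. This graph is connected and edge-transitive, with degree $\Delta=L(q-1)$. Let $\mathcal L$ be its Laplacian.

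On the orthogonal complement of the constant functions, define $v_e=\mathcal L^{-1/2}(\mathbf 1_s-\mathbf 1_{s'})$ for $e=\{s,s'\}$. Then $\sum_ev_ev_e^\top=I$. Taking traces and using edge-transitivity gives $\|v_e\|^2=(q^L-1)/|E_0|\le2/\Delta$.

Put $\Delta_j=\Delta/2^j$, and let $T\ge0$ be the least integer with $\Delta_T\le k/2$. Set $\beta_j=10/\sqrt{\Delta_j}$. A geometric sum gives
$$
\sum_{j<T}\beta_j\le\frac{10\sqrt{2/k}}{1-2^{-1/2}}\le\beta:=\frac{50}{\sqrt k}<\frac12 .
$$

We construct $E_0\supseteq\dots\supseteq E_T$, writing $M_j=2^j\sum_{e\in E_j}v_ev_e^\top$. Suppose $j<T$ and $M_j\succeq I/2$. The vectors $2^{j/2}M_j^{-1/2}v_e$, for $e\in E_j$, satisfy the hypothesis of (5) with $\rho=4/\Delta_j\le1$. So we can choose $E_{j+1}$ with
$$
(1-\beta_j)M_j\preceq M_{j+1}\preceq(1+\beta_j)M_j .
$$
By induction, $(1-\beta)I\preceq M_j\preceq e^\beta I$ at every step, which also maintains $M_j\succeq I/2$.

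The Laplacian $\mathcal L_T$ of $E_T$ therefore satisfies
$$
(1-\beta)\mathcal L\preceq2^T\mathcal L_T\preceq e^\beta\mathcal L .
$$
Comparing diagonal entries shows that its degrees are at most $e^\beta\Delta_T\le k$, and that $2^T|E_T|\le e^\beta|E_0|$.

Flag position $i$ of $s$ whenever an edge of $E_T$ at $s$ changes position $i$. This policy is $k$-sparse. Each edge of $E_T$ is a move, so the outputs at its endpoints are within total variation $2\tau$. Apply the lower spectral bound coordinatewise to the total variation embedding $\phi$ from the proof of Theorem 6:
$$
\sum_{\{s,s'\}\in E_0}\|\phi(s)-\phi(s')\|^2\le\frac{2^T|E_T|}{1-\beta}\,2\tau\le\frac{e^\beta}{1-\beta}\,|E_0|\,2\tau .
$$
The theorem follows from $(1-\beta)e^{-\beta}\ge1-2\beta$. ∎

**Proof of Theorem 9.** *Part 1.* Suppose $i\in\pi(s)$, and run BlockMask on $s$ and $s^{(i)}$ with the same offset. Both runs mask the block containing $i$. Their flags agree outside $[i-w,i+w]$.

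The outputs thus agree unless a block boundary splits this interval, which has probability at most $2w/B$. For missed values, bound the total variation distance by $1$. Average over $\mu$ and apply Proposition 4(1). The count of changed tokens holds because each masked block of $s$ contains a flag.

*Part 2.* The vocabulary consists of the bits $0,1$ and the pointers $\langle a\rangle$ for $0<|a|\le w$. A pointer $\langle a\rangle$ at position $p$ flags both $p$ and its target $p+a$, if the target is in range. Nothing else is flagged. This policy has radius $w$.

Consider the sentences $s_z=(\langle1\rangle,z_2,\dots,z_L)$ with independent uniform bits $z_j$, and put $z_1=0$. Each has two flags. By Proposition 4, a move changes the law of $R$ by at most $2\Gamma$ in total variation.

Three moves advance the pointer from $p$ to $p+w$:

1. Change the pointer at $p$ to $\langle w\rangle$.
2. Overwrite its target with $\langle-w\rangle$.
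3. Overwrite position $p$, which is now a target, with $z_p$.

Fix $j\ge2$, let $l=\lceil(j-1)/w\rceil$, and let $z'$ be $z$ with bit $j$ flipped. Starting from $s_z$, advance the pointer $l-1$ times and aim it at $j$. This takes $3l-2$ moves. Do the same from $s_{z'}$. The two resulting sentences differ only at the flagged position $j$, so one more move joins them. Hence
$$
\mathrm{TV}\big(R(s_z),R(s_{z'})\big)\le2\Gamma(6l-3)\le12l\Gamma .
$$

If $l\le1/(24\Gamma)$, this distance is at most $1/2$, and so
$$
\Pr[R(s_z)_j\ne z_j]+\Pr[R(s_{z'})_j\ne z'_j]\ge\tfrac12 .
$$
Averaging over $z$, position $j$ is changed with probability at least $1/4$. The number of such positions is $\min\{L-1,\ w\lfloor1/(24\Gamma)\rfloor\}$. For $\Gamma\le1/24$, this is at least $\min\{L-1,\ w/(48\Gamma)\}$. ∎
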